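# Sharp Confidence Multipliers for Matérn Gaussian Process Safeguards Trained on Outcome-Selected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) safeguard accepts a control that appears safe by a margin of $\beta$ posterior standard deviations. In the offline design of Zhao, He and Liu, the GP is trained on one transition at each of $N$ grid states, chosen after its outcome has been seen. This paper determines how large $\beta$ must then be. We assume noise-free data, state dimension $n\ge2$, and dynamics drawn from the safeguard's own Matérn prior of smoothness $\nu>1$. For inputs fixed in advance, $\beta=O(\sqrt{\log N})$ suffices. We prove that (i) with $M\ge2$ candidates per state and at least two control inputs, the smallest multiplier valid for all selection rules is $\Theta(\sqrt{N\log\min\{M,N\}})$; (ii) keeping the first acceptable control of a fine scan requires exactly $N^{(\nu-1)/(2\nu-2+n)+o(1)}$; (iii) under a control-affine prior with constant gain, that scan requires $(1+o(1))\sqrt N$, and if $\nu<n/2$, no multiplier makes the safeguard both safe and feasible on fine grids. Results (ii) and (iii) hold almost surely on a positive-probability event on which the system is close to a double integrator.

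## 1. Introduction

A safeguard protects a reinforcement learning agent by overriding controls that would leave a safe set. When the dynamics are learned as a GP, this protection rests on a uniform error bound: the truth must lie within $\beta$ posterior standard deviations of the posterior mean. For dynamics drawn from the prior, known bounds have only logarithmic multipliers (Lederer et al., 2019; Wang et al., 2020).

Zhao et al. (2023) combine such a bound with a designed offline dataset. At each grid state they sample controls to find one that accelerates the system away from the obstacle. They store that transition and discard the others, so the dataset has only as many points as the state grid. Calibration is then invoked as a lemma, and their robot arm experiment takes its multiplier from Lederer et al. (2019).

However, the stored inputs now depend on outcomes that the GP never sees. Every stored transition is exact, and the prior may be correct, yet the fitted GP need not be the conditional law of the dynamics. One might hope that noise-free interpolation is local enough for the effect to be negligible.

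The main contribution of this paper is to show that the effect is polynomial in the dataset size, with matching upper and lower bounds. For Matérn priors with $\nu>1$, the rates are as follows.

| Choice of the stored control | Required multiplier |
|---|---|
| Fixed in advance | $O(\sqrt{\log N})$ |
| Worst rule, two candidates per state | $\Theta(\sqrt N)$ |
| Worst rule, $M\ge2$ candidates, at least two inputs | $\Theta(\sqrt{N\log\min\{M,N\}})$ |
| First acceptable control of a fine scan | $N^{(\nu-1)/(2\nu-2+n)+o(1)}$ |
| The same scan, control-affine prior with constant gain | $(1+o(1))\sqrt N$ |

The last two rows assume that the sampled system is close to a double integrator. In every lower bound, the model overestimates safety. We also show that forward invariance can fail, and that for $\nu<n/2$ a multiplier large enough to prevent this can leave no admissible control. Thus the guarantee of Zhao et al., with Bayesian calibration, cannot be extended to arbitrarily fine grids. Earlier work is discussed in Appendix A.

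## 2. Problem Background

### 2.1 Notations

**Dynamics.** Let $\mathcal X=[0,1]^n$ with $n\ge2$, let $\mathcal U=[-1,1]^m$, and let $\mathcal W=\mathcal X\times\mathcal U$. Write $z=(x,u)$ and $u=(v,w)$, where $v$ is the first control coordinate. The first two state coordinates are $d-d_{\min}$ and $\dot d+\frac12$, where $d$ is the distance to an obstacle. One step of the dynamics $f$ gives
$$d^+=d+\Delta t\,\dot d,\qquad \dot d^+=\dot d+\Delta t\,g(x,u).$$
Only the acceleration $g$ is unknown. We do not require the next state to lie in $\mathcal X$.

**Safety Specification.** The constraint is $d\ge d_{\min}$. Fix a state $x^\circ$ with $d=d_{\min}$ and $\dot d=0$, and let $u^\circ=(-1,0)$.

Constants $c,C>0$ may change between occurrences and never depend on $N$ or $M$.

### 2.2 Preliminary

**Gaussian Process.** Except in Section 5, $g$ is a centered GP on $\mathbb R^{n+m}$ with a unit-variance isotropic Matérn kernel $K$ of smoothness $\nu>1$. For a finite set $D$, we write $\mu_D$ and $\sigma_D$ for the usual noise-free posterior mean and standard deviation, computed with this same kernel.

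**Safety Index.** Following Zhao et al. (2023), take $\phi=d_{\min}-d-k\dot d$ and a decrease parameter $\eta>0$. We fix $k\ge1+2\eta/\Delta t$. A control is *safe* if $\phi(f(x,u))\le\max\{\phi(x)-\eta,0\}$. Equivalently,
$$g(x,u)\ge\theta(x):=\frac{\min\{\eta,\phi(x)\}/\Delta t-\dot d}{k}.$$
Note that $\theta\le\frac12$ and $\theta(x^\circ)=0$. The safeguard *admits* $u$ at $x$ if
$$\mu_D(x,u)-\beta\sigma_D(x,u)>\theta(x).$$
This is their test $\mathbf U_f<\max\{\phi-\eta,0\}$, with $\beta=L_\phi\beta_f/k$ in their notation.

### 2.3 Problem Formulation

Let $\mathcal E$ be the event that the system is close to a double integrator:
$$\mathcal E=\Big\{|g-v|\le\tfrac1{10}\ \text{ and }\ |\nabla(g-v)|\le\tfrac1{10}\ \text{ on }\mathcal W\Big\}.$$
It has positive probability (Appendix B.1). On $\mathcal E$ we have $\inf_x\sup_u g\in[0.9,1.1]$, so the Safe Control assumption of Zhao et al. holds. Their data rule requires each stored acceleration to exceed half of this quantity. Any acceleration above $b:=3/5$ therefore passes.

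**Definition 1 (Selected Data).** Let $1/\tau\ge2$ be an integer, and let $x_1,\dots,x_N$ be the centers of the $N=\tau^{-n}$ grid cubes of side $\tau$ in $\mathcal X$. A *dataset* is a set $D=\{z_i=(x_i,u_i)\}_{i\le N}$, together with the values $y_i=g(z_i)$. A *pool of size* $M\in\{1,2,\dots,\infty\}$ assigns to each $x_i$ a deterministic set of at most $M$ candidate controls. A *selection rule* chooses each $u_i$ from its candidate set and may depend on $g$.

**Definition 2 (Required Multiplier).** The smallest multiplier for which the uniform error bound holds is
$$Z(D)=\sup_{z\in\mathcal W\setminus D}\frac{|g(z)-\mu_D(z)|}{\sigma_D(z)}.$$

If $\beta\ge Z(D)$, every admitted control is safe.

**Challenges.** We ask (1) how large $Z(D)$ is, both for the worst selection rule and for an ordinary search; and (2) whether some $\beta$ makes every admitted control safe while admitting a control at every state.

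## 3. Calibration under Offline Data Selection

We first treat arbitrary selection rules and then a specific search procedure.

### 3.1 Arbitrary Selection Rules

**Theorem 3 (Optimal Multiplier).** Let $\Lambda=\sqrt{N\log\min\{M,N\}}$.

(i) For every pool of size $M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all datasets from the pool satisfy
$$Z(D)\le C\big(\Lambda+\sqrt{\log N}\big)+\sqrt{2\log(1/\delta)}.$$

(ii) Suppose that $m\ge2$ and $M\ge2$, or that $m=1$ and $M=2$. For large $N$, there is a finite pool of size $M$ whose candidates all have $v\ge0.74$, with the following property. For each fixed $z\in\mathcal W$ with $v\le0$, with probability at least $1-e^{-cN}$,
$$\max_D\mu_D(z)\ge c\Lambda,$$
where the maximum is over datasets from the pool and $c$ does not depend on $z$.

The proof is given in Appendices B.2 and B.3. Since $\sigma_D\le1$ and $g(z)$ is standard normal, the two parts match for fixed $\delta$. Taking $M=1$ in (i) gives the logarithmic rate for fixed inputs.

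On $\mathcal E$, every candidate in (ii) passes the data rule, and all stored values lie in $[0.64,1.1]$. Selection alone drives the posterior mean to order $\Lambda$. The rule that does so needs only the candidates' outcomes: it keeps the dataset with the most favorable prediction at $z$.

Intuitively, the candidates come in very close pairs. The GP reads any correlation between the choices and the small-scale fluctuations of $g$ as evidence about $\partial_vg$. Each binary choice moves the prediction by about $N^{-1/2}$, and selection aligns order $N$ of these movements.

### 3.2 Keeping the First Acceptable Control

Zhao et al. find the stored control by grid or random sampling. We analyze the following implementation of grid sampling.

**Definition 4 (Fine Scan).** Fix $0<h\le\tau^{\nu+n/2}$. At each $x_i$, try $u=(v,0)$ for $v=-1,-1+h,-1+2h,\dots$, and store the first transition with $g(x_i,u)>b$.

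On $\mathcal E$, the scan succeeds at every state for large $N$.

**Theorem 5 (Exact Exponent for the Scan).** Let $\kappa=(\nu-1)/(2\nu-2+n)$. Almost surely on $\mathcal E$, the fine scan satisfies
$$Z(D)=N^{\kappa+o(1)}.$$
Moreover, every grid state has a control at which $\mu_D-g\ge N^{\kappa-o(1)}\sigma_D>0$, with the $o(1)$ uniform over the grid.

The proof is given in Appendix B.4. The stored accelerations are almost equal, while the stored controls vary irregularly between neighboring states. The GP concludes, with high confidence, that the control has almost no local effect. With any logarithmic multiplier, $\mathbf U_f$ therefore fails to be an upper bound at every grid state.

## 4. Consequences for the Safeguard

On $\mathcal E$ we have $g(x^\circ,u^\circ)\le-0.9$. Applying $u^\circ$ at $x^\circ$ gives $\phi>0$ after one step and $d<d_{\min}$ after two.

**Corollary 6 (Loss of Forward Invariance).** There is $c>0$ such that the following hold with probability tending to one, conditionally on $\mathcal E$. All rules below use two candidates per state and obey the data rule.

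(i) If $\beta\le c\sqrt N$, some selection rule makes the safeguard admit $u^\circ$ at $x^\circ$.

(ii) If $\nu<n/2$, then for every deterministic sequence $\beta_N$, some selection rule makes the safeguard either admit $u^\circ$ at $x^\circ$ or admit no control there.

The proof is given in Appendix B.5.

**Remark 7 (The Step-Size Rule).** The forward invariance theorem of Zhao et al. also assumes a step-size rule. That rule implies
$$\beta_f^2L_k\,N\tau\,\|\mathbf K^{-1}\|\max K\le C,$$
where $\mathbf K$ is the Gram matrix and $L_k$ is the kernel's Lipschitz constant. We have $\|\mathbf K^{-1}\|\max K\ge1$ and $N\tau\to\infty$. So for a fixed prior and $\beta_f\ge1$, the rule excludes all sufficiently fine grids. Corollary 6 therefore limits extensions of their theorem and is not a counterexample to its literal hypotheses.

If the prior is centered at a nominal model and has small variance, the step-size rule can hold and the failure in (i) still occurs. Appendix B.5 gives this example.

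## 5. Running Example: Control-Affine Dynamics

For a control-affine prior, the ordinary scan already causes the full $\sqrt N$ effect. Let $m=1$ and
$$g(x,v)=g_0(x)+\Gamma v,$$
where $g_0$ is a centered Matérn process on $\mathbb R^n$ with kernel $K_0$ and smoothness $\nu>1$, and $\Gamma\sim\mathcal N(0,1)$ is independent of it. The safeguard uses the correct kernel $K_0(x,x')+vv'$. The event $\mathcal E$ again has positive probability.

**Theorem 8 (Safety versus Feasibility).** Almost surely on $\mathcal E$, the fine scan gives $Z(D)=(1+o(1))\sqrt N$, and the following hold for all large $N$.

(i) If $\beta\le\sqrt N/25$, every control is admitted at every grid state. This includes controls that leave $\{\phi\le0\}$.

(ii) If $\nu<n/2$ and $\beta\ge\sqrt N/25$, no control is admitted at $x^\circ$.

(iii) If $\nu>n/2$ and $\beta=2\sqrt N$, every admitted control is safe and every state has an admitted control.

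The proof is given in Appendix B.6. These statements hold path by path, so (i) and (ii) also cover multipliers computed from the data. For example, with four state dimensions and a Matérn-$3/2$ drift, no multiplier repairs this safeguard on fine grids.

## 6. Conclusion

For noise-free Matérn models with $\nu>1$, selecting transitions by their outcomes can raise the required multiplier from logarithmic to polynomial in $N$. We determined the rate for the worst rule and the exponent for a fine scan.

The loss comes from discarding observations. If all queried transitions are kept, and each query and stopping decision depends only on earlier observations, the usual posterior remains exact. Bounds that assume a known RKHS norm are also unaffected by selection, but Matérn sample paths almost surely lie outside their RKHS.

Our results are asymptotic and make no claim about the experiments of Zhao et al. They leave open observation noise, squared exponential kernels, coarse or random control searches, the borderline $\nu=n/2$, and the dependence on $M$ when $m=1$.

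## Appendix A. Related Work

The closest earlier work falls into three groups.

1. **GP error bounds and safeguards.** Lederer et al. (2019) and Wang et al. (2020) prove uniform bounds for GP sample paths without outcome-based selection. Theorem 3(i) uses the same standard entropy method as Wang et al. Oh et al. (2026) also describe the multiplier through the supremum of the normalized residual. Choi et al. (2023) select data online to keep a GP safety filter feasible. Our subject is the cost of selection for calibration.

2. **Informative sampling.** It is classical that outcome-dependent sampling can bias inference (Rubin, 1976), including spatial prediction (Diggle et al., 2010; Shirota, 2026). The mechanism of Theorem 8 is the familiar feedback bias of closed-loop identification (Forssell and Ljung, 1999). Kushwaha and Biron (2026) report failures of calibrated safety margins for weakly excited Koopman models. We are not aware of earlier sharp rates for the GP multiplier under such sampling.

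3. **Post-selection inference.** The multiplier in Theorem 3 is analogous to the post-selection constant of Berk et al. (2013) for variable selection in linear regression. Their lower bounds, and those of Bachoc et al. (2018), align many small correlations in specially constructed design matrices. We use the same principle, but must realize it with point evaluations of one fixed Matérn field on a prescribed state grid.

Two further ideas are borrowed. The perturbation size in Appendix B.3 is suggested by the critical scaling for oscillating boundaries in higher-order elliptic problems (Arrieta and Lamberti, 2017). Lemma 10 adapts the consecutive-increment argument of Dvoretzky et al. (1961).

## Appendix B. Theoretical Details

### B.1 Gaussian and Sobolev Estimates

Put $p=n+m$ and $s=\nu+p/2$. The RKHS $H$ of $K$ is $H^s(\mathbb R^p)$, with an equivalent norm $\|\cdot\|$ (Kanagawa et al., 2018). For noninteger $\nu'<\nu$, it embeds in $C^{\nu'}$, and $g$ is almost surely locally $C^{\nu'}$ (Da Costa et al., 2023). In particular, $H\subset C^{1+\gamma}$ with $\gamma=\frac12\min\{\nu-1,1\}$.

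The support of the law of $g$ in $C^1(\mathcal W)$ contains all restrictions of functions in $H$. These include the function $v$, so $\mathbb P(\mathcal E)>0$.

Write $K_z=K(z,\cdot)$. Let $\Pi_D$ be the orthogonal projection onto $H_D=\{\psi\in H:\psi|_D=0\}$. Let $\mathcal G$ be the linear isometry from $H$ to centered Gaussian variables with $\mathcal G(K_z)=g(z)$. For deterministic $D$,
$$g(z)-\mu_D(z)=\mathcal G(\Pi_DK_z).$$
For every $D$,
$$\sigma_D(z)=\|\Pi_DK_z\|=\sup\{\psi(z):\psi\in H_D,\ \|\psi\|\le1\},\tag{1}$$
and every $\varphi\in H$ that interpolates the data satisfies
$$|\mu_D-\varphi|\le\|\varphi\|\,\sigma_D.\tag{2}$$

We use three standard facts about $X=\sup_{\psi\in\mathcal A}\mathcal G(\psi)$, for $\mathcal A$ in the unit ball of $H$ (Boucheron et al., 2013).

- **Dudley.** $\mathbb EX\le C\int_0^2\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number of $\mathcal A$ at radius $t$.
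- **Sudakov.** $\mathbb EX\ge c\rho\sqrt{\log Q}$ if $\mathcal A$ contains $Q$ points at mutual distances at least $\rho$.
- **Concentration.** Each of the events $X-\mathbb EX>t$ and $\mathbb EX-X>t$ has probability at most $e^{-t^2/2}$.

Fix a smooth function $0\le\chi\le1$ that equals one on $B(0,\frac14)$ and is supported in the open ball $B(0,\frac12)$. Define the bump interpolant
$$E_Dy=\sum_iy_i\,\chi\big((\cdot-z_i)/\tau\big).$$
Let $\operatorname{err}(\psi,B)$ be the uniform distance on $B$ from $\psi$ to the polynomials of degree at most $\lceil s\rceil$.

**Lemma 9.**

(a) Let $t\le1$. Suppose that $\varphi$ is smooth, has support of volume at most $Vt^p$, and satisfies $|\partial^j\varphi|\le At^{-|j|}$ for $|j|\le\lceil s\rceil$. Then $\|\varphi\|\le CA\sqrt V\,t^{-\nu}$. In particular, $\|E_Dy\|\le C\sqrt V\,\tau^{-\nu}\max_i|y_i|$ if $y$ has at most $V$ nonzero entries.

(b) If $D$ is a $\tau$-separated finite set and $r=\min\{1,\operatorname{dist}(z,D)\}$, then $\sigma_D(z)\ge c\,r\max\{r,\tau\}^{\nu-1}$.

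(c) If corresponding controls of two datasets differ by at most $a$, then $\|\Pi_D-\Pi_{D'}\|\le Ca\sqrt N\tau^{-\nu}$.

(d) For disjoint balls $B_j$ whose radius is a fixed multiple of $\tau$,
$$\sum_j\operatorname{err}(\psi,B_j)^2\le C\tau^{2\nu}\|\psi\|^2.$$

*Proof.* (a) Interpolate between the bounds $\|\varphi\|_{L^2}\le A\sqrt V\,t^{p/2}$ and $\|\varphi\|_{H^{\lceil s\rceil}}\le CA\sqrt V\,t^{p/2-\lceil s\rceil}$.

(b) Apply (1) and (a). For $r\ge\tau/4$, use the function $\chi((\cdot-z)/r)$. For $0<r<\tau/4$, write $z=z_i+r\xi$ with $|\xi|=1$, and use $\langle\xi,\cdot-z_i\rangle\chi((\cdot-z_i)/\tau)$. This function vanishes on $D$, equals $r$ at $z$, and has norm at most $C\tau^{1-\nu}$.

(c) A unit vector of $H_D$ is $C$-Lipschitz, so it is bounded by $Ca$ on $D'$. Subtracting its bump interpolant on $D'$ gives an element of $H_{D'}$. Hence $\|(I-\Pi_{D'})\Pi_D\|\le Ca\sqrt N\tau^{-\nu}$. The same holds with $D$ and $D'$ exchanged. Take an adjoint and use
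$$\Pi_D-\Pi_{D'}=(I-\Pi_{D'})\Pi_D-\Pi_{D'}(I-\Pi_D).$$

(d) On the unit ball, the $H^s$ distance to polynomials of degree at most $\lceil s\rceil$ is bounded by a constant times the $H^s$ seminorm. This is the Bramble–Hilbert lemma; see Dupont and Scott (1980) for fractional $s$. Sobolev embedding and scaling give $\operatorname{err}(\psi,B_j)\le C\tau^\nu|\psi|_{H^s(B_j)}$. The squared seminorms on disjoint balls sum to at most $C\|\psi\|^2$. ∎

Below, a *run* means $J$ consecutive grid states along the first coordinate axis. The constant $J$ is specified in each proof.

### B.2 Proof of Theorem 3(i)

Given $D$ and $z\notin D$, let $z_i$ be a nearest data point and write $z=z_i+r\xi$ with $|\xi|=1$. Put $T=(K_z-K_{z_i})/r$. Then
$$\langle\psi,T\rangle=\int_0^1\partial_\xi\psi(z_i+tr\xi)\,dt.$$
Since $H\subset C^{1+\gamma}$, the vector $T$ is bounded and is a $\gamma$-Hölder function of the bounded parameters $(z_i,r,\xi)$.

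Because $\Pi_DK_{z_i}=0$, the normalized residual equals $\mathcal G(\Pi_DT/\|\Pi_DT\|)$. Lemma 9(b) gives $\|\Pi_DT\|\ge c\tau^{\nu-1}$. To cover these unit vectors at radius $t$, it therefore suffices to cover the vectors $T$ and the operators $\Pi_D$ at radius $ct\tau^{\nu-1}$.

The vectors need at most $(C/(t\tau))^C$ balls. There are at most $M^N$ operators. By Lemma 9(c), a grid in $\mathcal U^N$ also covers the operators with $(C/(t\tau))^{CN}$ balls. Including both signs, we obtain
$$\log\mathcal N(t)\le C\log\frac C{t\tau}+N\min\Big\{\log M,\ C\log\frac C{t\tau}\Big\}.$$
The normalized residual is continuous in $(D,z)$ for $z\notin D$, so the supremum can be taken over a countable set. Dudley's bound gives $\mathbb E\sup_DZ(D)\le C(\sqrt{\log N}+\Lambda)$. Concentration completes the proof. ∎

### B.3 Proof of Theorem 3(ii)

**The pool.** Let $J=\lceil s\rceil+2$. Choose $S\ge cN$ runs $x_{j,0},\dots,x_{j,J-1}$ whose first states are at least $6J\tau$ apart. Put
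$$R=\min\{\lfloor M/2\rfloor,\lfloor1/(6J\tau)\rfloor\}.$$
Choose $w_1,\dots,w_R\in[-1,1]^{m-1}$ at mutual distances at least $6J\tau$. When $m=1$, we have $R=1$ and there is no coordinate $w$. Set $a=a_0\tau^\nu/\sqrt N$, where the small constant $a_0$ is chosen below.

A configuration $\omega$ assigns to each run a level $l_j\in\{1,\dots,R\}$ and a sign $e_j\in\{-1,1\}$. Its dataset $D_\omega$ uses the control

- $(\frac34+e_ja,\ w_{l_j})$ at $x_{j,0}$;
- $(\frac34,\ w_{l_j})$ at the other states of run $j$;
- $(\frac34,\ 0)$ at all remaining states.

Each state has at most $2R\le M$ candidates, and all have $v\ge0.74$ for large $N$. Put $\psi_\omega=\Pi_{D_\omega}K_z$, so that $\|\psi_\omega\|\le1$. We show that many of these vectors are a constant distance apart.

**A nonzero derivative.** Let $\Sigma=\mathcal W\cap\{v=\frac34\}$. The radial Matérn profile has strictly negative derivative away from zero, and $z$ has $v\le0$. Hence $\partial_vK_z\le-4c_0$ on $\Sigma$, for a constant $c_0>0$ independent of $z$. By reflection symmetry, $\partial_vK_{z'}=0$ on $\Sigma$ whenever $z'\in\Sigma$.

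Let $\bar\psi_\omega$ be the vector obtained by replacing $a$ with zero. It differs from $K_z$ by a combination of kernels centered on $\Sigma$. Thus $\partial_v\bar\psi_\omega\le-4c_0$ on $\Sigma$. Lemma 9(c) gives $\|\psi_\omega-\bar\psi_\omega\|\le Ca_0$.

Since $H\subset C^{1+\gamma}$, we can fix $a_0$ so that, for large $N$, we have $\partial_v\psi_\omega\le-2c_0$ within distance $a$ of $\Sigma$.

**Detecting the configuration.** Define
$$\Delta_{j,l}\psi=\sum_{i=0}^{J-1}(-1)^i\binom{J-1}{i}\psi\big(x_{j,i},\tfrac34,w_l\big).$$
In $\Delta_{j,l_j}\psi_\omega$, all terms with $i>0$ vanish. Also, $\psi_\omega(x_{j,0},\frac34+e_ja,w_{l_j})=0$. The mean value theorem therefore gives
$$e_j\Delta_{j,l_j}\psi_\omega\ge2c_0a.\tag{3}$$

Each $\Delta_{j,l}$ annihilates polynomials of degree at most $\lceil s\rceil$. These functionals are supported in disjoint balls of radius $2J\tau$. By Lemma 9(d), there is a constant $C_1$ such that every $\psi\in H$ satisfies
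$$\sum_{j,l}|\Delta_{j,l}\psi|^2\le C\tau^{2\nu}\|\psi\|^2\le C_1S(c_0a)^2\|\psi\|^2.\tag{4}$$

**Packing.** Fix $\psi$ with $\|\psi\|\le1$. Call a triple $(j,l,e)$ *matched* if $e\Delta_{j,l}\psi\ge c_0a$. At most one sign is matched for each $(j,l)$. By (4), at most $C_1S$ triples are matched in total.

Put $\rho=1/(2\sqrt{C_1})$, and suppose that $\|\psi_\omega-\psi\|\le\rho$. By (3), each unmatched triple $(j,l_j,e_j)$ has $|\Delta_{j,l_j}(\psi_\omega-\psi)|\ge c_0a$. By (4), there are at most $S/4$ such triples.

Now choose $\omega$ uniformly at random. Its number of matched triples is a sum of independent indicators, with mean at most $S\min\{\frac12,C_1/(2R)\}$. The Hoeffding and Chernoff bounds give
$$\mathbb P_\omega\big(\|\psi_\omega-\psi\|\le\rho\big)\le\min\big\{e^{-S/8},\,(3C_1/R)^{3S/4}\big\}\le(2R)^{-cS}.$$
The last step uses the first bound for bounded $R$ and the second for large $R$. A maximal $\rho$-separated subset of $\{\psi_\omega\}$ therefore has at least $(2R)^{cS}$ elements.

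Since $\mathbb Eg(z)=0$, Sudakov's bound yields
$$\mathbb E\max_\omega\mu_{D_\omega}(z)=\mathbb E\max_\omega\mathcal G(-\psi_\omega)\ge c\sqrt{S\log(2R)}\ge c\Lambda.$$
Each $\mu_{D_\omega}(z)$ is centered Gaussian with variance at most one. Concentration proves the claim. ∎

### B.4 Proof of Theorem 5

We first show that the stored controls are irregular on every run.

**Lemma 10 (Roughness).** For $0<\varepsilon<\frac12$ and an integer $L$, there is $J$ with the following property. Almost surely on $\mathcal E$, for all large $N$, no run has stored controls $v_0,\dots,v_{J-1}$ uniformly within $\tau^{\nu+\varepsilon}$ of a polynomial in the index of degree at most $L$.

*Proof.* Put $\zeta=\tau^{\nu+\varepsilon}$ and take $J>L$. Any approximating polynomial has bounded coefficients. Rounding them to $\zeta\mathbb Z$ gives one of at most $C\zeta^{-(L+1)}$ deterministic polynomials $\pi$. On $\mathcal E$, since $h\le\zeta$, this polynomial satisfies
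$$|g(x_j,\pi(j),0)-b|\le C\zeta,\qquad 0\le j<J.$$
For fixed $\pi$, each of these Gaussian values has conditional standard deviation at least $c\tau^\nu$ given the preceding ones, by Lemma 9(b). The displayed event thus has probability at most $(C\tau^\varepsilon)^J$.

A union bound over polynomials and runs gives $C\tau^{\varepsilon J-n-(L+1)(\nu+\varepsilon)}$. Choose $J$ so that the exponent is at least two, and apply Borel–Cantelli over the integers $1/\tau$. ∎

Put $\alpha=\nu-1$ and $\ell=\tau^{n/(2\alpha+n)}$. Then
$$\ell^\alpha=(\tau/\ell)^{n/2}=N^{-\kappa}.\tag{5}$$
Fix $0<\varepsilon<\alpha/(4\alpha+2n)$ such that $\nu'=\nu-\varepsilon$ is not an integer, and put $\alpha'=\nu'-1>0$. Take $J$ from Lemma 10 with $L=\lceil s\rceil^2$. Fix a locally $C^{\nu'}$ path in $\mathcal E$ for which that lemma holds. Constants may now depend on this path and on $\varepsilon$.

**Removing the posterior mean.** The equation $g(x,v,0)=b$ has a unique solution $v^*(x)$ in $[-1,1]$, and it lies in $[0.5,0.7]$. The implicit function theorem gives $v^*\in C^{\nu'}$ and $|\nabla v^*|\le\frac19$. The scan satisfies
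$$0<v_i-v^*(x_i)\le h,\qquad 0<y_i-b\le2h.$$

Let $\varphi$ be the sum of $E_D(y-b)$ and a fixed smooth compactly supported function equal to $b$ near $\mathcal W$. It interpolates the data. Lemma 9(a) and the choice of $h$ give $\|\varphi\|\le C$. Also, $|\nabla\varphi|\le Ch/\tau\to0$ on $\mathcal W$.

Thus $F=g-\varphi$ vanishes on $D$ and has bounded $C^{\nu'}$ norm near $\mathcal W$. By (2),
$$|(g-\mu_D)-F|\le C\sigma_D.\tag{6}$$

**Lower bound.** Let $\psi\in H_D$ with $\|\psi\|\le1$, and put $q(x)=\partial_v\psi(x,v^*(x),0)$. Its $C^{\alpha'}$ norm is at most $C$. We show that $q$ is uniformly small.

Consider a run $x_0,\dots,x_{J-1}$. Let $T$ be the Taylor polynomial of $v^*$ at $x_0$ of degree $\lfloor\nu'\rfloor$. The numbers $v_j$, $v^*(x_j)$ and $T(x_j)$ differ by $O(\tau^{\nu'})$. Since $\psi(x_j,v_j,0)=0$, the mean value theorem gives
$$\psi(x_j,T(x_j),0)=\big(T(x_j)-v_j\big)\big(q(x_j)+O(\tau^{\alpha'})\big).\tag{7}$$
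Here we used $\nu'\min\{1,\alpha'\}\ge\alpha'$.

Let $B$ be the ball of radius $2J\tau$ about $(x_0,v_0,0)$, and let $P$ attain $\operatorname{err}(\psi,B)$. By (7), $q(x_0)v_j$ differs from
$$q(x_0)T(x_j)-P(x_j,T(x_j),0)$$
by at most $\operatorname{err}(\psi,B)+C\tau^{\nu'}(|q(x_j)-q(x_0)|+\tau^{\alpha'})$. The displayed expression is a polynomial in $j$ of degree at most $L$. Lemma 10 therefore implies
$$|q(x_0)|\le\tau^{-\nu-\varepsilon}\operatorname{err}(\psi,B)+C\tau^{-2\varepsilon}\Big(\max_j|q(x_j)-q(x_0)|+\tau^{\alpha'}\Big).\tag{8}$$

Now take any cube of side $\ell$ in $\mathcal X$. On it, $q$ is within $C\ell^{\alpha'}$ of a polynomial $Q$ of degree at most $\lfloor\alpha'\rfloor$. Let $A$ be the maximum of $|Q|$ on the cube. Markov's polynomial inequality gives $|\nabla Q|\le CA/\ell$, so $|Q|\ge A/2$ on a subcube of side $c\ell$.

This subcube contains at least $c(\ell/\tau)^n$ runs with disjoint balls $B$. By Lemma 9(d) and (5), one of them has $\operatorname{err}(\psi,B)\le C\tau^\nu\ell^\alpha$. For this run, (8) gives
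$$A\le C\tau^{-2\varepsilon}\big(\ell^{\alpha'}+A\tau/\ell\big).$$
Our choice of $\varepsilon$ ensures $\tau^{1-2\varepsilon}/\ell\to0$, so the last term can be absorbed. Hence $|q|\le C\tau^{-3\varepsilon}\ell^\alpha$ throughout $\mathcal X$. Since $\partial_v\psi(z_i)=q(x_i)+O(\tau^{\alpha'})$, we obtain
$$|\partial_v\psi(z_i)|\le\lambda:=C\tau^{-3\varepsilon}\ell^\alpha$$
for all $i$, uniformly in $\psi$. Note that $\lambda\to0$.

Take $t=\lambda^{1/\gamma}$ and $z=(x_i,v_i-t,0)\in\mathcal W$. By (1),
$$\sigma_D(z)\le t(\lambda+Ct^\gamma)\le Ct\lambda.$$
On the other hand, $\partial_vF\ge\frac12$ on $\mathcal W$ for large $N$, so $F(z)\le-t/2$. By (6),
$$\frac{\mu_D(z)-g(z)}{\sigma_D(z)}\ge c\tau^{3\varepsilon}N^\kappa-C.\tag{9}$$

**Upper bound.** Fix $z\in\mathcal W\setminus D$ and put $r=\operatorname{dist}(z,D)$. We have $|F(z)|\le Cr$. If $r\ge\ell$, Lemma 9(b) gives $|F(z)|\le C\ell^{-\alpha}\sigma_D(z)$.

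Suppose that $r<\ell$. We construct a function in $H_D$ that approximates $F$ at $z$. Fix a smooth convolution kernel, supported in the unit ball, that reproduces polynomials of degree at most $\lceil\nu\rceil$. Let $F_t$ be the convolution of $F$ with this kernel at scale $t$. Taylor's theorem gives
$$|F-F_t|\le Ct^{\nu'},\qquad|\nabla(F-F_t)|\le Ct^{\nu'-1},\qquad|\partial^j(F_t-F_{2t})|\le Ct^{\nu'-|j|}.$$

Let $\ell_0\in(\ell/2,\ell]$ be a power of two times $\tau$, and put $\chi_z=\chi((\cdot-z)/(4\ell))$. Choose smooth cutoffs $\zeta_t$ that equal one on $D\cup\{z\}$, vanish outside its $3t$-neighborhood, and satisfy $|\partial^j\zeta_t|\le Ct^{-|j|}$. Define
$$\psi_1=\chi_z\Big(F_{\ell_0}+\sum_{t=\tau,2\tau,4\tau,\dots,\ell_0/2}\zeta_t\,(F_t-F_{2t})\Big).$$

Since $|F|\le C\ell$ on $B(z,3\ell)$, Lemma 9(a) bounds the norm of the first term by $C\ell^{1-\nu}$. The data lie within $h$ of the Lipschitz graph $\{(x,v^*(x),0)\}$. Hence the term at scale $t$ has support of volume at most $C(\ell/t)^nt^p$, and norm at most $Ct^{-\varepsilon}(\ell/t)^{n/2}$. Summing and using (5),
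$$\|\psi_1\|\le C\tau^{-\varepsilon}\ell^{-\alpha}.$$

On $D\cup\{z\}$, the sum telescopes to $\psi_1=\chi_zF_\tau$. Put $Y=\chi_z(F-F_\tau)$ and $\psi_2=E_D(Y|_D)$. At most $C(\ell/\tau)^n$ entries of $Y|_D$ are nonzero, and each is $O(\tau^{\nu'})$. Thus $\|\psi_2\|\le C\tau^{-\varepsilon}\ell^{-\alpha}$ as well.

Now $\psi_1+\psi_2\in H_D$, and
$$F(z)=(\psi_1+\psi_2)(z)+(Y-\psi_2)(z).$$
The function $Y-\psi_2$ vanishes on $D$ and has gradient at most $C\tau^{\nu'-1}$. By Lemma 9(b), its absolute value at $z$ is at most $Cr\tau^{\nu'-1}\le C\tau^{-\varepsilon}\sigma_D(z)$. Equations (1) and (6) now give
$$Z(D)\le C\tau^{-\varepsilon}N^\kappa.$$

Combine this with (9), and let $\varepsilon$ tend to zero along a countable sequence. ∎

### B.5 Proof of Corollary 6 and Remark 7

Use the pool of Theorem 3(ii) with $M=2$. Write its lower bound as $3c_1\sqrt N$, and take $c=c_1$. Since $\mathbb P(\mathcal E)>0$, events of probability tending to one also have conditional probability tending to one.

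**Small multipliers.** If $\beta\le c_1\sqrt N$, select the dataset that maximizes the mean at $z=(x^\circ,u^\circ)$. With probability tending to one,
$$\mu_D(z)-\beta\sigma_D(z)\ge2c_1\sqrt N>\theta(x^\circ).$$
This proves (i), and also (ii) for these multipliers.

**Large multipliers.** If $\beta>c_1\sqrt N$, use any fixed dataset from the pool. Theorem 3(i) with $M=1$ gives $Z(D)\le C\sqrt{\log N}$ with probability at least $1-1/N$. The state $x^\circ$ is at distance at least $\tau/2$ from the grid. On $\mathcal E$, Lemma 9(b) then gives, for every $u$,
$$\mu_D(x^\circ,u)-\beta\sigma_D(x^\circ,u)\le1.1-c\sqrt N\tau^\nu.$$
This tends to $-\infty$ when $\nu<n/2$, which proves (ii).

**The example in Remark 7.** Let $g=v+\epsilon\tilde g$, where $\tilde g$ is the centered Matérn process, and let the safeguard use this prior. Take $z=(x^\circ,-\epsilon c_1\sqrt N,0)$, with $\epsilon$ small enough that $z\in\mathcal W$. Apply Theorem 3(ii) to $\tilde g$. For $\beta\le c_1\sqrt N$, with probability at least $1-2e^{-cN}$,
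$$g(z)=\epsilon\big(\tilde g(z)-c_1\sqrt N\big)<0,\qquad\mu_D(z)-\beta\sigma_D(z)\ge\epsilon c_1\sqrt N>0.$$
An unsafe control is therefore admitted at $x^\circ$.

Now fix a large $N$ and let $\epsilon\to0$. Then $\mathbb P(\mathcal E)\to1$ and $L_k\to0$, while $\|\mathbf K^{-1}\|\max K$ is unchanged for each of the finitely many datasets. On $\mathcal E$, the step size permitted by the rule of Zhao et al. is then bounded below by a positive constant independent of $N$. Hence the rule holds for large $N$ and sufficiently small $\epsilon$. ∎

### B.6 Proof of Theorem 8

Let $\mathcal I$ denote interpolation with $K_0$ on the state grid, and let $\sigma_0$ be the corresponding posterior standard deviation. For data vectors, put $\langle y,y'\rangle_*=\langle\mathcal Iy,\mathcal Iy'\rangle$, with norm $|\cdot|_*$. Write $\mathbf v=(v_i)$ and $\mathbf g_0=(g_0(x_i))$, so that $y=\mathbf g_0+\Gamma\mathbf v$.

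Gaussian conditioning, with the inputs treated as fixed, gives the safeguard's formulas:
$$\sigma_\Gamma^2=(1+|\mathbf v|_*^2)^{-1},\qquad\hat\Gamma=\sigma_\Gamma^2\langle\mathbf v,y\rangle_*,$$
$$\mu_D=\mathcal Iy+\hat\Gamma\,(v-\mathcal I\mathbf v),\qquad\sigma_D^2=\sigma_0^2+\sigma_\Gamma^2(v-\mathcal I\mathbf v)^2.$$
Consequently,
$$g-\mu_D=(g_0-\mathcal I\mathbf g_0)+(\Gamma-\hat\Gamma)(v-\mathcal I\mathbf v).\tag{10}$$

Lemma 9 and the proof of Theorem 3(i) also apply without control coordinates. Taking $M=1$ and $\delta=N^{-2}$, Borel–Cantelli shows that almost surely, for large $N$,
$$|g_0-\mathcal I\mathbf g_0|\le C\sqrt{\log N}\,\sigma_0.\tag{11}$$

On $\mathcal E$ we have $\Gamma\in[0.9,1.1]$ and $0<y_i-b\le2h$. Constructing the interpolant $\varphi$ of Appendix B.4 in the state variables alone gives
$$|y|_*\le C,\qquad|\mathcal Iy-b|\le C\sigma_0+2h.$$
The variable $|\mathbf g_0|_*^2$ has the $\chi_N^2$ law, so it is almost surely $(1+o(1))N$. Since $\Gamma\mathbf v=y-\mathbf g_0$, it follows that
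$$\sigma_\Gamma=(1+o(1))\,\Gamma/\sqrt N,\qquad|\hat\Gamma|\le C\sigma_\Gamma.\tag{12}$$

**The multiplier.** At a grid state with $v\ne v_i$, the normalized residual has absolute value $|\Gamma-\hat\Gamma|/\sigma_\Gamma=(1+o(1))\sqrt N$. Everywhere, (10), (11) and Cauchy–Schwarz bound its square by $(1+o(1))N+C\log N$. Thus $Z(D)=(1+o(1))\sqrt N$.

**Part (i).** At a grid state, for every $v\in[-1,1]$,
$$\mu_D-\beta\sigma_D\ge b-2(C+\beta)\sigma_\Gamma\ge0.6-\frac{2.2}{25}-o(1)>\frac12\ge\theta.$$
Some grid state has $d-d_{\min}=\tau/2$ and $0\le\dot d\le\tau$, and hence $\phi\le0$. At that state, the control $v=-1$ gives a next value of $\phi$ of at least $0.9k\Delta t-O(\tau)>0$.

**Part (ii).** By (12) and the bound on $\mathcal Iy$, we have $\mu_D\le1+C\sigma_D$. Lemma 9(b) gives $\sigma_D(x^\circ,v)\ge\sigma_0(x^\circ)\ge c\tau^\nu$. Therefore $\mu_D-\beta\sigma_D\le1-c\sqrt N\tau^\nu$ at $x^\circ$, uniformly in $v$. This tends to $-\infty$.

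**Part (iii).** Safety follows from $\beta\ge Z(D)$.

For feasibility, we first note that $\sigma_0\le C\tau^\nu$ on $\mathcal X$. Indeed, a ball of radius $C\tau$ about any state contains a tensor subgrid with $\lceil s\rceil+1$ points per axis. By Lemma 9(d), a unit-norm function vanishing on the grid is within $C\tau^\nu$ of a polynomial on this ball. That polynomial is $O(\tau^\nu)$ on the subgrid, and hence on the ball. Equation (1) gives the bound on $\sigma_0$.

At a state $x$, choose
$$v=\mathcal I\mathbf v(x)=\frac{\mathcal Iy(x)-\mathcal I\mathbf g_0(x)}{\Gamma}.$$
This converges uniformly to $(b-g_0(x))/\Gamma\in[0.5,0.7]$, so it lies in $\mathcal U$ for large $N$. For this control,
$$\mu_D-\beta\sigma_D=\mathcal Iy-2\sqrt N\sigma_0\ge b-o(1)-C\tau^{\nu-n/2}.$$
Since $\nu>n/2$, this exceeds $\frac12\ge\theta(x)$ for large $N$, uniformly in $x$. ∎
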